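# Recovering the Pure-Type Distribution in Simplex Factor Models With Arbitrarily Many Factors

Claude

*Autonomous unpublished manuscript*

In a simplex factor model, the $p$ categorical responses of a subject come from several pure types, in Dirichlet proportions with total concentration $\alpha$. We ask how much such data reveal about the joint distribution that the responses would have without mixing. We take $\alpha$ as known and place no conditions on the number of types, their weights, or their loadings. The pure-type mean of any bounded statistic can be estimated from $n$ subjects with mean squared error $O(p^{4\alpha}/n)$. For fixed $\alpha$, the exponent $4\alpha$ is optimal in the worst case, even for binary data. For bounded statistics that factor over the variables, including all cell probabilities, the optimal worst-case rate is $p^{2\alpha}/n$. This rate is attained with polynomially many arithmetic operations when $n\ge p^{2\alpha+\tau}$, for fixed $\alpha,\tau>0$. We also find the exact constant, uniform in the numbers of categories, in the inverse total variation bound between the simplex factor and latent class models. It has order $p^{2\alpha}$, whereas the previous bound was exponential in $p$.

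KEY WORDS: Contingency table; Latent class; Minimax risk; Mixed membership; Population recovery; Tensor train.

## 1. INTRODUCTION

Mixed membership models are often fitted to learn about individuals who are absent from the sample. A geneticist observes admixed genomes and wants to describe the ancestral populations (Pritchard, Stephens, and Donnelly 2000). A text analyst observes documents on several subjects and wants to describe single topics (Blei, Ng, and Jordan 2003). Bhattacharya and Dunson (2012) developed the simplex factor model for general contingency tables and interpreted its factors as pure species. They showed that as the Dirichlet concentration $\alpha$ tends to zero, the model becomes the latent class model of Dunson and Xing (2009). We call this limit the *pure-type table*. It is the joint distribution of the responses in an unmixed population. How large must a mixed sample be to answer questions about it?

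The usual approach estimates the loadings first. Guarantees are available with anchor words (Arora, Ge, and Moitra 2012), or with linearly independent loadings and known $\alpha$ (Anandkumar et al. 2014). Nguyen and Ho (2026) removed these conditions for a fixed number $k$ of topics, with rates that involve powers of the topic separation growing with $k$. Such dependence is intrinsic to the approach. Even for unmixed data, recovering the loadings can require a sample size exponential in $k$ (Gordon et al. 2023).

The closest earlier work is that of Do et al. (2025). For exchangeable responses and known $\alpha$, they expressed the mixed and pure-type tables in terms of each other by formulas that do not involve $k$. They deduced an inverse bound in total variation, with a constant that grows exponentially in the number of variables $p$. This identifies the pure-type table, but leaves open whether it can be estimated when $p$ is large.

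A related problem is population recovery, in which an arbitrary distribution on strings is estimated from corrupted draws (Dvir et al. 2012). Independent erasures can be undone in polynomial time (Moitra and Saks 2013). Independent bit flips require $\exp\{\Theta(p^{1/3})\}$ observations at fixed accuracy (Polyanskiy, Suresh, and Wu 2017). In both cases the observed distribution is linear in the unknown one. Mixed membership is nonlinear, because the corruption consists of other draws from the same unknown population.

In this article, we show that Dirichlet mixing with known $\alpha$ can be undone at a cost polynomial in $p$, and we determine the exponents. In the worst case, the sample size must be multiplied by $p^{4\alpha}$ for general bounded statistics and by $p^{2\alpha}$ for product statistics. The upper bounds do not depend on $k$, the loadings, or the numbers of categories. Product statistics can also be estimated in polynomial time for fixed $\alpha$, which yields the whole table to a prescribed error in each cell. These conclusions depend on the Dirichlet structure: a simple model with two ancestors per subject requires exponentially many observations. Proofs are in the Appendix.

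## 2. MODEL AND PROPERTIES

### 2.1 The Pure-Type Table

Let $p\ge2$, and let $y_i=(y_{i1},\ldots,y_{ip})$, $i=1,\ldots,n$, be independent, with $y_{ij}\in\{1,\ldots,d_j\}$ and $d_j\ge2$. In the simplex factor model, the responses are independent given $\eta_i$, and

$$
\eta_i\sim\mathrm{Diri}(\alpha\nu_1,\ldots,\alpha\nu_k),\qquad 
\mathrm{pr}(y_{ij}=c\mid\eta_i)=\sum_{h=1}^k\eta_{ih}\lambda^{(j)}_{hc}. \tag{1}
$$

Here $\nu$ and the $\lambda_h^{(j)}$ are probability vectors. Let $\pi$ be the distribution of $y_i$. The pure-type table is

$$
M=\sum_{h=1}^k\nu_h\,\lambda_h^{(1)}\otimes\cdots\otimes\lambda_h^{(p)}. \tag{2}
$$

Since $k$ is unrestricted, $M$ can be any probability table.

For a possibly signed table $\mu$, let $\|\mu\|$ be its $L_1$ norm, $\mu_S$ its margin on $S\subseteq[p]=\{1,\ldots,p\}$, and $\langle f,\mu\rangle=\sum_yf(y)\mu(y)$. Write $(a)_s=a(a+1)\cdots(a+s-1)$ and $b_s(a)=(a)_s/s!$, so that $\sum_sb_s(a)z^s=(1-z)^{-a}$.

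### 2.2 Relationship With the Latent Class Model

Consider the commutative algebra with generators $x_{jc}$ and relations $x_{jc}x_{jc'}=0$ for all $j,c,c'$. An element $X$ consists of one array $X_S$ for each $S\subseteq[p]$, and

$$
(XY)_S=\sum_{B\subseteq S}X_B\otimes Y_{S\setminus B}.
$$

Power series in elements without a constant term terminate. Define the linear maps

$$
\Phi_a(\mu)=\sum_S(a)_{|S|}\,\mu_S,\qquad L(\mu)=\sum_{S\ne\emptyset}(|S|-1)!\,\mu_S .
$$

For the $h$th product table in (2), these equal $(1-\ell_h)^{-a}$ and $-\log(1-\ell_h)$, where $\ell_h=\sum_{j,c}\lambda^{(j)}_{hc}x_{jc}$.

Let $\gamma_h$ be independent gamma$(\alpha\nu_h,1)$ variables. Their sum is gamma$(\alpha,1)$ and is independent of their proportions, which have the law of $\eta_i$. Evaluating $E\exp(\sum_h\gamma_h\ell_h)$ in two ways gives

$$
\Phi_\alpha(\pi)=\exp\{\alpha L(M)\}. \tag{3}
$$

This is a multilinear form of the identity of Cifarelli and Regazzini (1990). Its component on $[p]$ is

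$$
\pi=T_\alpha M:=\sum_{P}\frac{\alpha^{|P|}\prod_{B\in P}(|B|-1)!}{(\alpha)_p}\bigotimes_{B\in P}M_B, \tag{4}
$$

where $P$ ranges over partitions of $[p]$. For exchangeable responses, (4) appears in Theorem 1 of Do et al. (2025). It says that the variables are divided by a Ewens random partition and each block is copied from an independent ancestor drawn from $M$. A subject has a single ancestor with probability

$$
\rho=1/b_{p-1}(\alpha+1)\sim\Gamma(1+\alpha)p^{-\alpha}.
$$

**Theorem 2.1.** For every $\alpha>0$ and all probability tables $M,M'$,

$$
\|M-M'\|\le\kappa\,\|T_\alpha M-T_\alpha M'\|,\qquad 
\kappa=2\prod_{j=1}^{p-1}\Big(1+\frac{2\alpha}j\Big)-\prod_{j=1}^{p-1}\Big(1+\frac\alpha j\Big).
$$

For every $\alpha$ and $p$, no smaller constant is valid for all $d_1,\ldots,d_p$.

Thus $\kappa\sim2p^{2\alpha}/\Gamma(1+2\alpha)$, and $\kappa=p^2$ when $\alpha=1$. Any posterior on model (1), with $\alpha$ fixed at its true value, that concentrates within $\epsilon$ of $\pi$ also concentrates within $\kappa\epsilon$ of $M$.

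Expanding the logarithm in (3) produces exponentially large terms that cancel. We avoid the expansion by separating the last variable. Put $m=p-1$ and, summing over $S\subseteq[m]$, define

$$
F=\sum_S(\alpha)_{|S|}\pi_S,\qquad 
H=\sum_S(\alpha+1)_{|S|}\pi_{S\cup\{p\}},\qquad 
W=\sum_S|S|!\,M_{S\cup\{p\}} .
$$

Then $\Phi_\alpha(\pi)=F+\alpha H$ and $L(M)=L_0+W$, where $L_0=L(M_{[m]})$. Since $W^2=0$, (3) gives

$$
F=e^{\alpha L_0},\qquad H=FW,\qquad M=\mathrm{top}(HG), \tag{5}
$$

where $G=F^{-1}=e^{-\alpha L_0}$ and $\mathrm{top}(X)=X_{[p]}/m!$. Both $F$ and $H$ are linear in $\pi$, so the problem is to estimate a reciprocal.

### 2.3 The Role of the Dirichlet Distribution

One might attribute Theorem 2.1 to the fact that $\rho$ is only polynomially small. The next result shows that this is not enough. Draw two ancestors independently from $M$ and a uniform number $u\in(0,1)$. Copy each variable independently from the first ancestor with probability $u$, and otherwise from the second. Call the resulting table $\widetilde TM$. A subject now has a single ancestor with probability $2/(p+1)$, which exceeds $\rho$ at $\alpha=1$.

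**Proposition 2.2.** For every $p\ge2$ and sufficiently large $d_1,\ldots,d_p$, there are probability tables $M_\pm$ with $\|M_+-M_-\|\ge1/3$ and $\|\widetilde TM_+-\widetilde TM_-\|\le(2/3)^{p-2}$.

Distinguishing these two populations requires exponentially many subjects.

## 3. ESTIMATION AND OPTIMAL SAMPLE SIZE

From here on, $\alpha$ is known. We write $\widehat F$ and $\widehat H$ for $F$ and $H$ with $\pi$ replaced by the empirical table of a batch of subjects.

### 3.1 Arbitrary Statistics

**Theorem 3.1.** There is an absolute constant $C$ with the following property. For all $\alpha,p,n$ and $d_1,\ldots,d_p$, there is a signed table $\widehat M$, computed from $n$ subjects, such that

$$
E\,\langle f,\widehat M-M\rangle^2\le C\,\frac{p^{4\alpha}}n
$$

for every $M$ and every real function $f$ with $|f|\le1$.

An unmixed sample would give the bound $1/n$. When $\alpha<1/4$, Theorem 3.1 gives consistency with far fewer subjects than variables. For comparison, two of the datasets analyzed by Bhattacharya and Dunson (2012) had posterior means of $\alpha$ near $0.1$.

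To describe the estimator, define the dilation $X^{(r)}_S=r^{|S|}X_S$, which preserves products. Let $G',G''$ be independent copies of an estimator, and let $\widehat F$ use a fresh batch. A *step at $r$* returns

$$
G'+G''-\widehat F^{(r)}G'G''. \tag{6}
$$

This is a randomized form of Newton's iteration for a reciprocal. Continuation along a path is a familiar way to initialize that iteration (Pan 2001).

*Step 1.* Start from the constant $1$. Apply (6) recursively at $r_1<\cdots<r_I=1-1/p$, where $(1-r_i)^{-\alpha}=\min\{(6/5)^i,p^\alpha\}$.

*Step 2.* Continue at $r_I$, with batches large enough to halve the error bound each time.

*Step 3.* Dilate the result by $1/r_I$ to obtain $\widehat G$. Return $\mathrm{top}(\widehat H\widehat G)$, with $\widehat H$ from a fresh batch.

Each step doubles the number of earlier batches required. This is affordable because the batch sizes in Step 1 grow by the factor $(6/5)^4>2$.

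**Theorem 3.2.** Fix $\alpha>0$. There are $c>0$ and $p_0$, depending only on $\alpha$, such that the following hold for $p\ge p_0$.

(i) If every $d_j\ge\log^2p$, there is $f$ with $|f|\le1$ such that, for every $n$ and every estimator $\hat\theta$,

$$
\sup_ME(\hat\theta-\langle f,M\rangle)^2\ge c\min\Big\{\frac{p^{4\alpha}}n,\frac1{\log^2p}\Big\}.
$$

(ii) For arbitrary $d_j\ge2$, the same holds with $p^{4\alpha}$ replaced by $p^{4\alpha}/(\log p)^{16\alpha+2}$.

In case (i), the minimax risk for the hardest bounded statistic therefore has exact order $p^{4\alpha}/n$ once $n\ge p^{4\alpha}\log^2p$.

### 3.2 Product Statistics

A *product statistic* has the form $f(y)=\prod_jf_j(y_j)$, where the $f_j$ are complex valued and $|f_j|\le1$. Their means include cell probabilities, marginal probabilities of every order, and characteristic functions of additive scores.

**Theorem 3.3.** Fix $\alpha>0$. For every product statistic $f$ and every $n$, there is an estimator with

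$$
\sup_ME|\hat\theta-\langle f,M\rangle|^2\le C_\alpha\frac{p^{2\alpha}}n. \tag{7}
$$

For all $p\ge2$ and $d_j\ge2$, there is a product statistic for which every estimator has maximum risk at least $c_\alpha\min(1,p^{2\alpha}/n)$. The positive constants depend only on $\alpha$.

The estimator is $\langle f,\mathrm{top}(\widehat H\widehat F^{-1})\rangle$, projected onto the unit disk, with $\widehat F$ and $\widehat H$ taken from separate halves of the sample. The exponent improves because, after contraction against a product statistic, multiplication by $G$ has operator norm at most $2^\alpha$ on a suitable Hilbert space.

## 4. COMPUTATION AND INFERENCE

The estimator in Theorem 3.3 involves arrays with $2^{p-1}$ entries. We store them as tensor trains (Oseledets 2011) and truncate after each Newton step, an idea used for structured matrices by Hackbusch, Khoromskij, and Tyrtyshnikov (2008). The main task is to prove that polynomial ranks suffice whatever the rank of $M$. We count exact arithmetic operations and charge a singular value decomposition its usual cubic cost.

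**Theorem 4.1.** Fix $\alpha,\tau>0$. If $n\ge p^{2\alpha+\tau}$, then for every product statistic an estimator satisfying (7) can be computed from the values $f_j(y_{ij})$ in $n^{O(1)}$ operations. The exponent depends only on $\alpha$ and $\tau$.

**Corollary 4.2.** Fix $\alpha,\tau>0$, let $d=\max_jd_j$, and let $\epsilon,\omega\in(0,1/2)$. From

$$
O\big[p^{2\alpha+\tau}\epsilon^{-2}\log\{pd/(\epsilon\omega)\}\big]
$$

subjects, one can compute an array $\widehat M$ such that, for every $M$, with probability at least $1-\omega$, it has at most $4/\epsilon$ nonzero cells and $\max_y|\widehat M(y)-M(y)|\le\epsilon$. The number of operations is polynomial in $p$, $d$, $1/\epsilon$, and $\log(1/\omega)$.

For nucleotide data following (1), this finds every ancestral sequence with frequency above $\epsilon$ and estimates its frequency. The rest of the ancestral population may be arbitrarily diverse, and the common sequences may differ at a single position.

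## 5. DISCUSSION

The pure-type table can be estimated in settings where the loadings cannot. For known, fixed $\alpha$, the worst-case price of mixing is of order $\rho^{-4}$ for general statistics and $\rho^{-2}$ for product statistics.

Knowledge of $\alpha$ cannot simply be dropped when $k$ is unrestricted. The derivative of $T_\alpha$ is invertible, as shown in the Appendix. Hence, for a strictly positive $M$, the implicit function theorem gives $T_\alpha M=T_{\alpha'}M'$ for every $\alpha'$ near $\alpha$ and some probability table $M'$.

Several questions remain. Our lower bounds allow $k$ to be exponential in $p$, and smaller $k$ may permit smaller exponents. We do not claim polynomial running time for the estimator in Theorem 3.1. The constants and running-time exponents in our proofs are large, and we have not studied numerical performance.

## APPENDIX

### Preliminaries

Taking $r=1-1/p$, so that $r^{-m}\le e$, gives

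$$
b_m(\alpha+1)=\sum_{s\le m}b_s(\alpha)\le r^{-m}(1-r)^{-\alpha}\le ep^\alpha. \tag{A.1}
$$

We also use $b_s(a)\asymp(s+1)^{a-1}$, uniformly for $a$ in compact subsets of $(0,\infty)$.

*Majorants.* Write $X\ll\sum_su_sz^s$ if $\|X_S\|\le|S|!\,u_{|S|}$ for every $S$. The product formula shows that this relation respects sums and products. In particular, for a probability table $D$, we have $L(D)\ll-\log(1-z)$ and $e^{\pm\alpha L(D)}\ll(1-z)^{-\alpha}$. For $H$, $W$, and their multiples, we omit variable $p$ when counting $|S|$.

*Linearization.* With $\pi=T_\alpha M$, (3) is a polynomial identity, so it holds for signed tables of total mass one. The derivative $\sigma$ of $T_\alpha$ at $D$ in a zero-sum direction $\delta$ therefore satisfies

$$
\alpha L(\delta)=\Phi_\alpha(\sigma)\,e^{-\alpha L(D)}. \tag{A.2}
$$

Thus $\delta\mapsto\sigma$ is injective, and hence bijective, on zero-sum tables.

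*Two-point bound.* Suppose two tables give observed laws with $\chi^2(\pi'\|\pi)\le1/n$ and target values $\theta',\theta$. The sample likelihood ratio has second moment at most $e$. By the Cauchy–Schwarz inequality,

$$
|\theta'-\theta|\le(E'|\hat\theta-\theta'|^2)^{1/2}+(e\,E|\hat\theta-\theta|^2)^{1/2}.
$$

One of the two risks is therefore at least $|\theta'-\theta|^2/8$. This is a version of Le Cam's method.

### Proof of Theorem 2.1

Let $\epsilon=\|T_\alpha M-T_\alpha M'\|$. By (5),

$$
W-W'=G\{(H-H')-W'(F-F')\}.
$$

The elements $G$, $H-H'$, $W'$, and $F-F'$ have respective majorants

$$
(1-z)^{-\alpha},\qquad \epsilon(1-z)^{-\alpha-1},\qquad (1-z)^{-1},\qquad \epsilon\{(1-z)^{-\alpha}-1\}.
$$

Hence $W-W'\ll\epsilon\{2(1-z)^{-2\alpha-1}-(1-z)^{-\alpha-1}\}$. The coefficient of $z^m$ is $\epsilon\kappa$, which proves the inequality.

For sharpness, use the categories $0,0',1,\ldots,R$. Let $D$ be uniform on the constant strings $(h,\ldots,h)$, $h\in[R]$. Let $\sigma$ be the point mass at $(0,\ldots,0)$ minus that at $(0',\ldots,0')$. By (A.2),

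$$
\alpha(p-1)!\,\delta=\sum_{S\ne\emptyset}(\alpha)_{|S|}\,\sigma_S\otimes(e^{-\alpha L(D)})_{[p]\setminus S}.
$$

The summands have disjoint supports. In the partition expansion of $(e^{-\alpha L(D)})_B$, distinct blocks receive distinct categories with probability tending to one as $R\to\infty$. The terms thus become mutually singular, and the norm of this array tends to $(\alpha)_{|B|}$. Vandermonde's identity gives

$$
\frac{\|\delta\|}{\|\sigma\|}\longrightarrow\frac{(2\alpha)_p-(\alpha)_p}{\alpha(p-1)!}=\kappa.
$$

The probability tables $M_\pm=(1-w)D+w(|\delta|\pm\delta)/\|\delta\|$ satisfy $\|M_+-M_-\|=2w$ and $T_\alpha M_+-T_\alpha M_-=2w\sigma/\|\delta\|+O(w^2)$. Let $w\to0$ and then $R\to\infty$. ∎

### Proof of Proposition 2.2

First allow responses in $[-1,1]$. Given a partition of $[p]$ and a sign for each block, assign each block a common value with that sign and an independent uniform magnitude. These finitely many laws are mutually singular. Let $\mathcal P$ be their linear span. The corresponding spaces on subsets of $[p]$ are closed under margins and tensor products. Let $\chi$ be the functional that integrates the product of the signs of the distinct values. It is multiplicative under tensor products, and $|\chi(\mu)|\le\|\mu\|$.

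Integrating over $u$ gives $\Phi_2(\widetilde TM)=\Phi_1(M)^2$. Let $D^\pm$ be the two laws with one block, and put $\sigma=D^+-D^-$. As in (A.2), each probability law $M\in\mathcal P$ determines a unique zero-sum $\delta\in\mathcal P$ with

$$
2\Phi_1(M)\Phi_1(\delta)=\Phi_2(\sigma).
$$

This $\delta$ is nonzero and continuous in $M$. By Brouwer's theorem, we can choose $M$ so that $M=\frac34D^-+\frac14|\delta|/\|\delta\|$. Then $M_\pm=M\pm\delta/(4\|\delta\|)$ are probability laws at distance $1/2$. Because $\widetilde T$ is quadratic, $\widetilde TM_+-\widetilde TM_-=\sigma/(2\|\delta\|)$, which has norm $1/\|\delta\|$.

For nonempty $S$, we have $\chi(M_S)\le-1/2$ and $\chi(\sigma_S)=2$. Expand $\Phi_1(M)^{-1}=\sum_i\{1-\Phi_1(M)\}^i$. On a set of size $s\ge1$, its $\chi$-value is at least

$$
s!\,[z^s]\Big\{1-\frac z{2(1-z)}\Big\}^{-1}=\frac{s!}2\Big(\frac32\Big)^{s-1}.
$$

All terms in $2\Phi_1(\delta)=\Phi_2(\sigma)\Phi_1(M)^{-1}$ thus have nonnegative $\chi$-values. Keeping those in which $\sigma$ occupies one variable gives $\|\delta\|\ge\chi(\delta)\ge(3/2)^{p-2}$.

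Finally, round the responses to a fine finite grid. Rounding commutes with $\widetilde T$ and cannot increase distances. A sufficiently fine grid keeps $\|M_+-M_-\|\ge1/3$. ∎

### Proof of Theorem 3.1

*A norm for random arrays.* An empirical table need not be close to its mean in $L_1$, so we use a weaker norm, a form of Pietsch domination for 2-summing operators. For a random array $Z$, let $N(Z)$ be the infimum of those $a\ge0$ for which some nonrandom probability table $\mu$ satisfies

$$
E\langle f,Z\rangle^2\le a^2\langle f^2,\mu\rangle\quad\text{for all real }f.
$$

This has four properties.

1. If $Z$ is nonrandom, then $N(Z)\le\|Z\|$. Take $\mu$ proportional to $|Z|$.
2. $N(Z+Z')\le N(Z)+N(Z')$. Use Minkowski's inequality and the table $(a\mu+a'\mu')/(a+a')$.
3. If $Z,Z'$ are independent, then $N(Z\otimes Z')\le N(Z)N(Z')$. Indeed, conditioning on $Z'$ gives
$$E\langle f,Z\otimes Z'\rangle^2\le a^2\sum_y\mu(y)E\langle f(y,\cdot),Z'\rangle^2\le (aa')^2\langle f^2,\mu\otimes\mu'\rangle.$$
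4. A batch of $B$ subjects has $N(\hat\pi_S-\pi_S)\le B^{-1/2}$. Take $\mu=\pi_S$.

For random elements on $[m]$, define $\|Z\|_*=\sum_s\max_{|S|=s}N(Z_S)/s!$. This is subadditive, and submultiplicative for independent factors. For $0\le r<1$,

$$
\|G^{(r)}\|_*\le(1-r)^{-\alpha},\qquad \|\widehat F^{(r)}-F^{(r)}\|_*\le(1-r)^{-\alpha}B^{-1/2}.
$$

*One step.* Put $U'=1-F^{(r)}G'$ and $U''=1-F^{(r)}G''$. If $G^+$ denotes (6), then

$$
1-F^{(r)}G^+=U'U''+(\widehat F^{(r)}-F^{(r)})\,G^{(r)}(1-U')(1-U'').
$$

If both input residuals have norm at most $u\le2/5$, it follows that

$$
\|1-F^{(r)}G^+\|_*\le u^2+2(1-r)^{-2\alpha}B^{-1/2}. \tag{A.3}
$$

*Step 1.* Put $q=6/5$, $r_0=0$, and $F_i=F^{(r_i)}$. Let $G_i$ be the estimator at stage $i$, so that $F_0=G_0=1$. By (5),

$$
\|\log(F_i/F_{i-1})\|_*\le\alpha\sum_{s\ge1}\frac{r_i^s-r_{i-1}^s}s\le\log q,
$$

and hence $\|F_i/F_{i-1}-1\|_*\le1/5$. If $\|1-F_{i-1}G_{i-1}\|_*\le1/6$, then

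$$
\|1-F_iG_{i-1}\|_*\le\tfrac15+\tfrac65\cdot\tfrac16=\tfrac25.
$$

With $B_i=\lceil300^2q^{4i}\rceil$, (A.3) gives $\|1-F_iG_i\|_*\le4/25+1/150=1/6$. The number of subjects used satisfies $n_i=2n_{i-1}+B_i$. Since $q^4>2$, we have $n_I\le Cq^{4I}\le C'p^{4\alpha}$.

*Step 2.* Put $\epsilon_t=2^{-t}/6$. By (A.3), a batch of size $\lceil16p^{4\alpha}/\epsilon_t^2\rceil$ reduces a residual bounded by $\epsilon_{t-1}$ to one bounded by $\epsilon_{t-1}^2+\epsilon_t/2\le\epsilon_t$. Batch sizes quadruple while copies double. Reaching $\epsilon=\epsilon_t$ therefore takes $O(p^{4\alpha}/\epsilon^2)$ subjects.

*Step 3.* Undoing the dilation multiplies norms by at most $r_I^{-m}\le e$. Thus $\|1-F\widehat G\|_*\le e\epsilon$ and $\|\widehat G\|_*\le2ep^\alpha$. Now

$$
\widehat H\widehat G-W=-W(1-F\widehat G)+(\widehat H-H)\widehat G.
$$

For $|S|=s$, we have $N(W_{S\cup\{p\}})\le s!$. By (A.1), $N\{(\widehat H-H)_{S\cup\{p\}}\}\le s!\,ep^\alpha B^{-1/2}$. Properties 2 and 3 give

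$$
N(\widehat M-M)\le e\epsilon+2e^2p^{2\alpha}B^{-1/2}\le18\epsilon
$$

for $B=\lceil p^{4\alpha}/\epsilon^2\rceil$. All constants are absolute. Given $n$, choose the largest affordable $t$. If $t=0$ is not affordable, then $n\le Cp^{4\alpha}$ and $\widehat M=0$ suffices. ∎

### Proof of Theorem 3.2

Constants depend only on $\alpha$, and $p$ is sufficiently large. Put $w=1/\log p$ and $\beta=(1-w)\alpha\ge\alpha/2$. Note that $p^{2\beta}=e^{-2\alpha}p^{2\alpha}$.

*Reduction to a derivative.* Let $D$ be a probability table on $s\le p$ variables. Any remaining variables will be held constant. Let $\sigma$ be zero-sum with $|\sigma|\le2T_\beta D$ entrywise, and let $\delta\ne0$ solve

$$
\beta L(\delta)=\Phi_\beta(\sigma)e^{-\beta L(D)}. \tag{A.4}
$$

For $0\le t\le w$, set $M_t=(1-w)D+(w|\delta|+t\delta)/\|\delta\|$ and $\pi_t=T_\alpha M_t$. By (3), $\Phi_\alpha(\pi_t)=e^{\beta L(D)}Q_t$, where $Q_t=\exp\{\alpha L(w|\delta|+t\delta)/\|\delta\|\}$ has nonnegative entries. Moreover,

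$$
\partial_t\Phi_\alpha(\pi_t)=\frac\alpha{\beta\|\delta\|}\Phi_\beta(\sigma)Q_t,\qquad|\Phi_\beta(\sigma)|\le2e^{\beta L(D)}.
$$

Therefore $|\partial_t\pi_t|\le4\pi_t/\|\delta\|$ entrywise. At $t=\min\{w,\|\delta\|/(8\sqrt n)\}$, this implies $|\pi_t-\pi_0|\le\pi_0/\sqrt n$. For $f=\mathrm{sign}(\delta)$, we have $\langle f,M_t-M_0\rangle=t$. The two-point bound gives risk at least

$$
c\min(w^2,\|\delta\|^2/n). \tag{A.5}
$$

It remains to make $\|\delta\|$ large.

*A generating function.* Let $R=\lceil\log^2p\rceil$ and $a=\beta/R$. Take independent gamma$(a,1)$ variables $\gamma_1,\ldots,\gamma_R$, with sum $\Gamma$ and proportions $\eta$. For each $s\ge1$, let $D_s$ be uniform on the constant strings in $[R]^s$, so that $T_\beta D_s=E\eta^{\otimes s}$.

For a function $|g|\le1$, put $\sigma_s=E[\{g(\eta)-Eg\}\eta^{\otimes s}]$. Then $|\sigma_s|\le2T_\beta D_s$. The solutions $\delta_s$ of (A.4) are symmetric and consistent under taking margins. The right side of (A.4) has majorant $2(1-z)^{-2\beta}$, so

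$$
\|\delta_s\|\le Cs^{2\beta}. \tag{A.6}
$$

Pair the component of (A.4) on $[s]$ with $u^{\otimes s}/s!$, for $u\in[0,1)^R$, and sum over $s$. The series converge absolutely and give

$$
\beta\sum_{s\ge1}\frac{\langle u^{\otimes s},\delta_s\rangle}s=E\big[(g-Eg)(1-u^{\mathrm T}\eta)^{-\beta}\big]\prod_h(1-u_h)^a. \tag{A.7}
$$

For $K>1$ and $v\in(0,1]$, put $z=1-1/K$ and $\zeta=1+(K-1)v$. Given $A\subseteq[R]$, take $u_h=z(1-v)$ on $A$ and $u_h=z$ elsewhere. Then

$$
(1-u^{\mathrm T}\eta)^{-\beta}\prod_h(1-u_h)^a=E\Big[\prod_{h\in A}\zeta^ae^{-(\zeta-1)\gamma_h}\,\Big|\,\eta\Big].
$$

Let $n_h(x)$ count the occurrences of $h$ in $x\in[R]^s$. With $0^0=1$, define

$$
f_s(x)=\prod_h\{2(1-v)^{n_h(x)}-1\},\qquad\psi=\prod_h\{2\zeta^ae^{-(\zeta-1)\gamma_h}-1\}.
$$

Here $|f_s|\le1$ and $E\psi=1$. Summing (A.7) over $A$ with weights $2^{|A|}(-1)^{R-|A|}$ yields

$$
\beta\sum_{s\ge1}\frac{z^s}s\langle f_s,\delta_s\rangle=E(g\psi)-Eg. \tag{A.8}
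$$

*Choice of $g$.* Suppose $30\le\zeta\le p$, and take

$$
g(\eta)=\int_0^\infty e^{-t}\prod_h\{2e^{-(\zeta-1)t\eta_h}-1\}\,dt.
$$

Replace $t$ by $t\Gamma$, write $\Gamma=\sum_h\gamma_h$, and use independence. This gives $E(g\psi)=R\int_0^\infty J_1(t)J_0(t)^{R-1}dt$, where

$$
J_i(t)=E\big[\gamma_1^ie^{-t\gamma_1}\{2\zeta^ae^{-(\zeta-1)\gamma_1}-1\}\{2e^{-t(\zeta-1)\gamma_1}-1\}\big].
$$

Put $x=(1+t)/(\zeta+t)$ and $y=(1+t)/(1+t\zeta)$, both in $[1/\zeta,1]$. The gamma Laplace transform gives $J_0=(1+t)^{-a}A_0$ and $J_1=a(1+t)^{-a-1}A_1$, with

$$
A_0=5-2(\zeta x)^a-2y^a,\qquad A_1=1+4/\zeta-2x(\zeta x)^a-2y^{1+a}.
$$

Thus $E(g\psi)=\beta\int_0^\infty(1+t)^{-\beta-1}A_1A_0^{R-1}dt$.

Since $a\log\zeta\le\alpha/\log p$, we may assume $\zeta^a\le3/2$. Then $A_0\ge0$ and $A_1\ge1-3x-2y\ge-4$. If $A_1<0$, then $\max(x,y)>1/5$, so $\zeta xy>1/5$. The arithmetic–geometric mean inequality then gives $A_0\le5-4\cdot5^{-a/2}\le e^{4a}$. The negative part of the integrand therefore contributes at least $-4e^{4\beta}$ to $E(g\psi)$.

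For $1\le t\le2$, we have $x,y\le3/\zeta$. Hence $A_1\ge1/2$ and

$$
A_0\ge5-2\cdot3^a-2(3/\zeta)^a=1+2a\log\zeta+O(a+a^2\log^2\zeta).
$$

As $Ra\le\alpha$ and $Ra^2\log^2\zeta\le\alpha^2$, taking logarithms shows that $A_0^{R-1}\ge c\zeta^{2\beta}$ on this interval. So, for $\zeta\le p$ larger than a constant, (A.8) gives

$$
\sum_{s\ge1}\frac{z^s}s|\langle f_s,\delta_s\rangle|\ge c_1\zeta^{2\beta}. \tag{A.9}
$$

By (A.6), the terms with $s>p$ total at most $Ce^{-p/(2K)}K^{2\beta}$.

*Part (i).* Take $v=1$ and $K=\zeta=\epsilon p$, for a small constant $\epsilon$. The terms with $s\le\epsilon K$ or $s>p$ total at most $C(\epsilon^{2\beta}+e^{-1/(2\epsilon)})K^{2\beta}$. Choose $\epsilon$ to make this less than half the right side of (A.9). The sum of $1/s$ over the other terms is bounded by a constant. Hence $\|\delta_s\|\ge cp^{2\alpha}$ for some $s\le p$, and (A.5) applies.

*Part (ii).* Take $v=1/R$ and $K=p/R$, so that $\zeta\ge p/R^2$. The terms with $s>p$ now total $o(1)$. Hence, for some $s\le p$,

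$$
|\langle f_s,\delta_s\rangle|\ge c\,p^{2\alpha}/(\log p)^{8\alpha+1}.
$$

For independent uniform labels $e_1,\ldots,e_s\in[R]$, the value $f_s(x)$ is the expectation of $(-1)^{|\{e_j:\,x_j=e_j\}|}$, where the exponent counts distinct labels. Fix labels for which the pairing of this function with $\delta_s$ is at least as large in absolute value. The function depends on $x$ only through the bits $1(x_j=e_j)$.

Map $D_s$, $\sigma_s$, and $\delta_s$ to these bits. Because the map acts on each variable separately, it preserves (A.4) and the bound $|\sigma|\le2T_\beta D$. The image of $\delta_s$ has norm at least $|\langle f_s,\delta_s\rangle|$. Apply (A.5) to these binary tables. ∎

### Proof of Theorem 3.3

*Lower bound.* Use two categories $\pm1$. Let $f(y)=\prod_jy_j$, let $U$ be uniform, and put $M_t=(1+tf)U$. All proper margins are uniform, so (4) gives $T_\alpha M_t=(1+\rho tf)U$. Apply the two-point bound to $M_0$ and $M_t$ with $t=\min\{1,1/(\rho\sqrt n)\}$.

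*A convolution inequality.* Let $u$ and $v$ be complex functions on the $a$-subsets and $b$-subsets of $[m]$, where $a+b\le m$. For $|S|=a+b$, let $(u*v)(S)$ be the average of $u(B)v(S\setminus B)$ over the $a$-subsets $B$ of $S$. Writing rms for root mean square,

$$
\mathrm{rms}(u*v)\le\mathrm{rms}(u)\,\mathrm{rms}(v). \tag{A.10}
$$

This is due to Roos (2019), building on Carlen, Lieb, and Loss (2006). We include a proof by induction on $m$.

The cases $a=0$ and $b=0$ are immediate. Otherwise put $t=a/m$ and $t'=b/m$. Let $u_0,u_1$ be the rms values of $u$ over sets omitting and containing $m$, and define $v_0,v_1$ likewise. By induction and Minkowski's inequality,

$$
\mathrm{rms}(u*v)^2\le(1-t-t')u_0^2v_0^2+\frac{(tu_1v_0+t'u_0v_1)^2}{t+t'}.
$$

Subtracting the right side from $\{(1-t)u_0^2+tu_1^2\}\{(1-t')v_0^2+t'v_1^2\}$ leaves

$$
tt'\Big[(u_0v_0-u_1v_1)^2+\Big(\frac1{t+t'}-1\Big)(u_1v_0-u_0v_1)^2\Big]\ge0.
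$$

*A Hilbert space.* In (5), substitute $f_j(c)x_j$ for $x_{jc}$ when $j\le m$, and contract variable $p$ against $f_p$. We keep the same names for the resulting elements of $\mathcal B=\mathbb C[x_1,\ldots,x_m]/(x_1^2,\ldots,x_m^2)$. Each component $X_S$ is now a scalar, and $\mathrm{top}(X)=X_{[m]}/m!$. With $\ell_y=\sum_{j\le m}f_j(y_j)x_j$,

$$
\begin{aligned}
F&=E_\pi(1-\ell_y)^{-\alpha},& H&=E_\pi f_p(y_p)(1-\ell_y)^{-\alpha-1},\\
G&=\prod_y(1-\ell_y)^{\alpha M(y)},& W&=E_Mf_p(y_p)(1-\ell_y)^{-1}.
\end{aligned}
$$

We still have $H=FW$ and $FG=1$. The target is $\mathrm{top}(W)$.

Let $|X|_s$ be the rms of $X_S/s!$ over $|S|=s$. Define $\|X\|_1=\sum_s|X|_s$ and the Hilbert norm $\|X\|_2=(\sum_s|X|_s^2)^{1/2}$. Let $\|X\|_{\rm op}$ be the norm of multiplication by $X$ on this Hilbert space. By (A.10), $|XY|_s\le\sum_{a+b=s}|X|_a|Y|_b$. Young's inequality and the Cauchy–Schwarz inequality then give

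$$
\|X\|_2\le\|X\|_{\rm op}\le\|X\|_1\le\sqrt p\,\|X\|_2,\qquad 
|\mathrm{top}(XZY)|\le\|X\|_2\|Z\|_{\rm op}\|Y\|_2. \tag{A.11}
$$

In particular, each $\ell_y$ is a nilpotent contraction. Von Neumann's (1951) inequality states that $\|\phi(T)\|\le\sup_{|z|\le1}|\phi(z)|$ for a Hilbert space contraction $T$ and a polynomial $\phi$. By uniform approximation, it applies to $\phi(z)=(1-z)^a$ for $a\ge0$. Therefore

$$
\|G\|_{\rm op}\le\prod_y2^{\alpha M(y)}=2^\alpha. \tag{A.12}
$$

We also have, for fixed $a>1/2$,

$$
\|(1-\ell_y)^{-a}\|_2\le h(a):=\Big\{\sum_{s\le m}b_s(a)^2\Big\}^{1/2}\le C_ap^{a-1/2}. \tag{A.13}
$$

*The risk.* We may assume $n\ge p^{2\alpha}$, since the error is always at most 2. Put $\Delta=\widehat F-F$ and $\vartheta=(p^{2\alpha}/n)^{1/4}\le1$.

The part of $\Delta$ of degree $s$ is an average of independent centered Hilbert space vectors of norm at most $2b_s(\alpha)$. Expanding the fourth moment gives $(E|\Delta|_s^4)^{1/4}\le Cb_s(\alpha)/\sqrt n$. By Minkowski's inequality and (A.1), $E\|\Delta\|_1^4\le Cp^{4\alpha}/n^2$. The event

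$$
\mathcal E=\{2^\alpha\|\Delta\|_1\le\vartheta/2\}
$$

thus fails with probability at most $C_\alpha p^{2\alpha}/n$, which is an acceptable contribution to the risk.

On $\mathcal E$, (A.12) and a Neumann series give $\|\widehat F^{-1}\|_{\rm op}\le2^{\alpha+1}$. Write

$$
\widehat H\widehat F^{-1}-W=(\widehat H-H)\widehat F^{-1}-W\Delta\widehat F^{-1}.
$$

For the first term, split $(1-\ell_y)^{-\alpha-1}$ into two equal powers. By (A.11) and (A.13),

$$
|\mathrm{top}\{(1-\ell_y)^{-\alpha-1}\widehat F^{-1}\}|\le2^{\alpha+1}h\{(\alpha+1)/2\}^2\le C_\alpha p^\alpha.
$$

Given $\widehat F$, the top coefficient of the first term therefore has mean zero and variance at most $C_\alpha p^{2\alpha}/n$.

For the second term, let $\gamma=\min(\alpha,1)$. Split $(1-\ell_y)^{-1}$ into the powers $-(1+\gamma)/2$ and $-(1-\gamma)/2$. On $\mathcal E$,

$$
|\mathrm{top}(W\Delta\widehat F^{-1})|\le2^{\alpha+1}h\Big(\frac{1+\gamma}2\Big)\Big[\sum_{s\le m}\Big\{\sum_{i\le s}b_{s-i}\Big(\frac{1-\gamma}2\Big)|\Delta|_i\Big\}^2\Big]^{1/2}.
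$$

By Minkowski's inequality, the inner sum has $L_2$ norm at most $Cb_s\{\alpha+(1-\gamma)/2\}/\sqrt n$. Since $\alpha>\gamma/2$, (A.13) bounds the $L_2$ norm of the right side by $C_\alpha p^{\gamma/2}p^{\alpha-\gamma/2}/\sqrt n$. Projection onto the unit disk cannot increase the error. This proves (7). ∎

### Proof of Theorem 4.1

We keep the preceding notation and approximate $\mathrm{top}(\widehat H\widehat F^{-1})$ within $1/n$ on $\mathcal E$. Implicit constants depend only on $\alpha$ and $\tau$. The hypothesis gives $p\le n^{O(1)}$ and $\vartheta\le n^{-c}$, where $c=\tau/(8\alpha+4\tau)$.

*Tensor trains.* Regard $X\in\mathcal B$ as a $2\times\cdots\times2$ array. Its *width* is the largest rank, over $j$, of the matrix $(X_{S\cup S'})$ with $S\subseteq[j]$ and $S'\subseteq[m]\setminus[j]$. We use two results of Oseledets (2011).

1. An array of width at most $R$ can be written as a matrix product $\prod_j(A_j+B_jx_j)$, with matrix dimensions at most $R$.
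2. Given an array in such a form and a target width $R$, tensor-train rounding returns an array of width at most $R$. Its Frobenius error is at most $\sqrt{m-1}$ times the best possible at that width. The cost is polynomial in the size of the input.

Widths are subadditive. They are also submultiplicative under the product of $\mathcal B$, as one sees by taking Kronecker products of the matrix factors. Multiplying $X_S$ by a function of $|S|$ increases width by a factor of at most $p$, since the representation can carry a counter. Dilation does not increase width. All these operations, and the evaluation of $\mathrm{top}$, have polynomial cost on the representations. In particular, $\widehat F$ and $\widehat H$ have explicit representations of width at most $np$.

The norm $\|\cdot\|_2$ is a Frobenius norm after rescaling by a function of $|S|$. Rescale, round to width $pR$, and undo the rescaling. This defines an operation $\mathcal R$, with output width at most $p^2R$, such that

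$$
\|X-\mathcal RX\|_2\le\sqrt p\,\|X-Y\|_2\quad\text{for every }Y\text{ of width at most }R. \tag{A.14}
$$

*The reciprocal is close to an element of polynomial width.* Let $z_1,z_2,\ldots$ be the block labels in a Chinese restaurant process with parameter $\alpha$. Let $K_s$ count the distinct labels among the first $s$. Independently, draw $Y^1,Y^2,\ldots$ from $M$. For $S=\{j_1<\cdots<j_s\}$, put

$$
Z_S=(\alpha)_s(-1)^{K_s}\prod_{i=1}^sf_{j_i}\big(Y^{z_i}_{j_i}\big).
$$

The partition expansion of $e^{-\alpha L_0}$ shows that $EZ=G$. Every realization has $\|Z\|_2\le ep^\alpha$. It also has width at most $p$, because at any cut the rows indexed by sets of a given size form a matrix of rank at most one.

We now use Maurey's sampling argument. Some average $G_0$ of $Q$ realizations has width at most $pQ$ and satisfies $\|G_0-G\|_2\le ep^\alpha/\sqrt Q$. Since $\|\widehat F\|_1\le ep^\alpha$, a choice $Q=n^{O(1)}$ gives $\|\widehat F(G_0-G)\|_{\rm op}\le\vartheta/2$. On $\mathcal E$, also $\|1-\widehat FG\|_{\rm op}=\|\Delta G\|_{\rm op}\le\vartheta/2$. Hence

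$$
\Big\|\widehat F^{-1}-G_0\sum_{i<t}(1-\widehat FG_0)^i\Big\|_2=\|\widehat F^{-1}(1-\widehat FG_0)^t\|_2\le2^{\alpha+1}\vartheta^t.
$$

Put $\xi=1/(50np^{\alpha+1})$. A constant $t$ makes the last bound at most $\xi/(2\sqrt p)$, and the approximant then has width at most $R=n^{O(1)}$. The bound $R$ depends only on $n,\alpha,\tau$. The algorithm uses $R$ but does not need to know $G_0$.

*Finding the approximation.* For $0\le r\le1$, let $V_r=(\widehat F^{-1})^{(r)}$. Dilation by $r$ increases neither width nor $\|\cdot\|_2$. On $\mathcal E$, every $V_r$ is therefore within $\xi/(2\sqrt p)$ of an element of width at most $R$. Also,

$$
\|V_r-V_{r'}\|_2\le2^{\alpha+1}p\,|r-r'|.
$$

Start with $X=V_0=1$. Increase $r$ to 1 in $\lceil2^{\alpha+1}p/\xi\rceil$ equal increments. After each increment, set

$$
X'=2X-\widehat F^{(r)}X^2,\qquad X\leftarrow\mathcal RX'.
$$

Suppose the error before an increment is at most $\xi$. After the increment it is at most $2\xi$. Since $V_r-X'=\widehat F^{(r)}(V_r-X)^2$, (A.11) gives $\|V_r-X'\|_2\le4ep^{\alpha+1/2}\xi^2$. By (A.14),

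$$
\|V_r-\mathcal RX'\|_2\le2\sqrt p\,\|V_r-X'\|_2+\xi/2\le8ep^{\alpha+1}\xi^2+\xi/2\le\xi.
$$

At $r=1$, we thus have

$$
|\mathrm{top}\{\widehat H(X-\widehat F^{-1})\}|\le\|\widehat H\|_2\,\xi\le ep^{\alpha+1/2}\xi\le1/n.
$$

Return $\mathrm{top}(\widehat HX)$, projected onto the unit disk. It satisfies (7) after enlarging $C_\alpha$. All widths and the number of steps are $n^{O(1)}$, whether or not $\mathcal E$ holds. ∎

### Proof of Corollary 4.2

We use the prefix search of Dvir et al. (2012). The indicator of a prefix is a product statistic. Apply Theorem 4.1 to batches of size $\lceil Cp^{2\alpha+\tau}/\epsilon^2\rceil$, and take the median of the real parts over $O[\log\{pd/(\epsilon\omega)\}]$ batches. This estimates any fixed prefix probability within $\epsilon/4$, with failure probability at most $\epsilon\omega/(4pd)$.

Begin with the empty prefix. At each length, extend the retained prefixes by one category and keep those whose estimates are at least $\epsilon/2$. Stop and return zero if more than $4/\epsilon$ are retained.

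Consider all one-category extensions of prefixes whose true probability is at least $\epsilon/4$. They form a nonrandom set of size at most $4pd/\epsilon$. With probability at least $1-\omega$, all their estimates are accurate. On that event, induction shows that only members of this set are examined and at most $4/\epsilon$ prefixes are retained at each length. Every discarded prefix has probability less than $3\epsilon/4$. Report the estimates for the retained cells and zero elsewhere. ∎
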